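# Complex temperature zeros of directed polymers in thin rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the zeros in $\operatorname{Re}\beta>0$ of the partition function of a directed polymer in an $N\times N^\alpha$ rectangle, for i.i.d. weights with a bounded density and finite moments of all orders. For every $0<\alpha<1$, their counting measure divided by $N^\alpha$ converges to the intensity of zeros of a random Dirichlet series. The limit is absolutely continuous and charges every disc, so no real temperature has a zero-free neighbourhood. Near the real axis it vanishes at a universal, doubly exponential rate. For $\alpha\le 1/40$ we also prove Poisson statistics near almost every point, and show that among zeros with real part in a fixed interval the smallest angle with the real axis is asymptotic to $\pi/\log\log N$.

## 1. Introduction

We ask where the partition function of a directed polymer in a thin rectangle vanishes as a function of the complex inverse temperature $\beta$. Auffinger, Baik and Corwin [ABC] proved that for real $\beta$, in sufficiently thin rectangles, the free energy has the same Tracy–Widom limit as $\beta$ times the last passage time $L$. Since $e^{\beta L}$ never vanishes, the zeros describe a dependence on temperature that their limit does not see.

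**Definition 1.1.** Let $W_{ij}$, $i,j\in\mathbb N$, be i.i.d. with mean $0$, variance $1$, a bounded density and finite moments of all orders. For an up/right path $\pi$ from $(1,1)$ to $(N,n)$, put $E(\pi)=\sum_{(i,j)\in\pi}W_{ij}$. Set
$$Z_{N,n}(\beta)=\sum_\pi e^{\beta E(\pi)},\qquad L_{N,n}=\max_\pi E(\pi).$$
When $n=\lfloor N^\alpha\rfloor$, let $\Xi_N$ count the zeros of $Z_{N,n}$ in $\mathbb H=\{\operatorname{Re}\beta>0\}$, with multiplicity.

These assumptions on the weights hold throughout. The limit is built from the following series.

**Definition 1.2.** Run a random walk with steps distributed as $W_{11}-W_{12}$ until it first becomes positive, and reverse the order of its steps. Call the result a *piece*. Let $(R_k)_{k\ge0}$, with $R_0=0$, be the partial sums of a concatenation of i.i.d. pieces, and let $(R_{-k})_{k\geq 0}$ be an independent copy. By Tanaka [Ta], each half is the walk conditioned to stay positive. For $\beta\in\mathbb H$ put
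$$\zeta(\beta)=\sum_{k\in\mathbb Z}e^{-\beta R_k},\qquad \phi(\beta)=\mathbb E\log|\zeta(\beta)|.$$
Let $\Xi$ count the zeros of $\zeta$, and let $\mu=\mathbb E\,\Xi$.

Below, $I\subset(0,\infty)$ is any compact interval of positive length, and
$$\Sigma_I(\theta)=\{\beta:\operatorname{Re}\beta\in I,\ |\operatorname{Im}\beta|\le\theta\operatorname{Re}\beta\}.$$
Our main theorem covers every power-law thin rectangle.

**Theorem 1.3.** *Let $\alpha\in(0,1)$ and $n=\lfloor N^\alpha\rfloor$. For every continuous $f$ with compact support in $\mathbb H$,*
$$\frac1n\int f\,d\Xi_N\longrightarrow\int f\,d\mu\qquad\text{in probability.}$$
*The measure $\mu=\frac1{2\pi}\Delta\phi$ has a density $\varrho$, its support is all of $\mathbb H$, and*
$$\mu(\Sigma_I(\theta))=\exp\big(-e^{(\pi+o(1))/\theta}\big)\qquad\text{as }\theta\downarrow0. \tag{1}$$

Thus every disc, even one centred on the real axis, contains order $n$ zeros. The rate in (1) depends neither on $I$ nor on the weights. In thinner rectangles we can follow individual zeros.

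**Theorem 1.4.** *Let $\alpha\in(0,\frac1{40}]$ and $n=\lfloor N^\alpha\rfloor$.*

*(a) For almost every $\beta_0\in\mathbb H$, the points $\sqrt n(\beta-\beta_0)$, with $\beta$ running over the zeros in $\mathbb H$, converge in law to a Poisson process on $\mathbb C$ of intensity $\varrho(\beta_0)$.*

*(b) If $\theta_N=\inf\{\theta:\Xi_N(\Sigma_I(\theta))>0\}$, then $\theta_N\log\log N\to\pi$ in probability.*

**Remark 1.5.** Although zeros accumulate at every real temperature, $\phi$ is $C^\infty$ on $(0,\infty)$. Indeed, $\zeta(\sigma)\ge1$ and $|\zeta^{(m)}(\sigma)|\le C_m\sigma^{-m}\zeta(\sigma/2)$, so Proposition 1.7(a) allows differentiation under the expectation.

**Remark 1.6.** Our assumptions on the weights are stronger than the fourth moment required in [ABC], and the exponent $1/40$ is not optimized. Replacing $W$ by $-W$ gives the same results in the left half-plane. We prove nothing about the imaginary axis or about $\alpha=1$.

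Two-dimensional sets of zeros have been studied mainly in mean-field disordered systems. Derrida [De] predicted their distribution for the random energy model, and Kabluchko and Klimovsky [KK] proved it. For polymers with complex weights on trees, see [DES, MM]. Zeros touching the real axis throughout a spin glass phase on the Bethe lattice were reported in [M+], as a possible signature of temperature chaos. For recent rigorous work on temperature chaos in polymers, see [GGH]. We know of no earlier theorem on the distribution of zeros for a polymer on $\mathbb Z^2$. Our zeros near the real axis come from rare local configurations, as in the mechanism of Griffiths [Gr].

The theorems follow from three propositions, proved in Section 2. The first concerns $\zeta$ alone.

**Proposition 1.7.** *(a) For each $\sigma>0$ there is $c>0$ with $\mathbb Ee^{c\zeta(\sigma)}<\infty$. In particular, $\zeta$ is almost surely holomorphic in $\mathbb H$. For each $\beta\in\mathbb H$, all moments of $\log|\zeta(\beta)|$ are finite.*

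*(b) Almost surely the zeros of $\zeta$ are simple, and none lies in a given Lebesgue null set.*

*(c) Every disc in $\mathbb H$ contains a zero with positive probability. Moreover, $p_I(\theta)=\mathbb P(\Xi(\Sigma_I(\theta))>0)$ satisfies $\theta\log\log(1/p_I(\theta))\to\pi$ as $\theta\downarrow0$.*

The second says that in a very thin rectangle each upward step of the optimal path contributes an independent factor $\zeta$.

**Proposition 1.8.** *Fix $\sigma_0>0$, and put $T=N+n-2$ and $K=T^{1/40}$. If $T$ is large and $2\le n\le K$, the weights can be coupled with independent copies $\zeta_1,\dots,\zeta_{n-1}$ of $\zeta$ so that, with probability at least $1-K^{-1/4}$,*
$$\sup_{\operatorname{Re}\beta\ge\sigma_0}\Big|e^{-\beta L_{N,n}}Z_{N,n}(\beta)-\prod_{j=1}^{n-1}\zeta_j(\beta)\Big|\le\exp(-K^{11/10}).$$

For $n=2$ this is a quantitative form of the classical description of a random walk seen from its maximum [Go, Be]. For larger $n$ the optimal path biases the environment that it selects. We handle this by inserting independent pieces at its corners and showing that the insertion nearly preserves the law of the environment. We also use the Brownian comparison of [BS, BM, ABC].

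The third result is obtained by cutting a thin rectangle into very thin ones.

**Proposition 1.9.** *Let $\alpha\in(0,1)$ and $n=\lfloor N^\alpha\rfloor$. For each $\beta\in\mathbb H$,*
$$\frac1n\big(\log|Z_{N,n}(\beta)|-L_{N,n}\operatorname{Re}\beta\big)\longrightarrow\phi(\beta)\qquad\text{in probability.}$$

Combined with [BM], this extends the Tracy–Widom limit of [ABC] to $\log|Z_{N,n}(\beta)|$ for all $\beta\in\mathbb H$ and $\alpha<3/7$, with $\operatorname{Re}\beta$ in the centring and scaling.

To pass to zeros we use a standard fact from function theory.

**Lemma 1.10.** *Let $\mathcal K$ be a compact subset of $\{\operatorname{Re}\beta>\sigma_0\}$. Let $F$ be holomorphic in this half-plane, with $|F|\le e^M$ and $|F(\sigma_0+1)|\ge1$. Then $F$ has at most $CM$ zeros in $\mathcal K$, and $\|\log|F|\|_{L^2(\mathcal K)}\le CM$. Also, for $\delta\le\frac12$, we have $\log|F|\ge-CM\log(1/\delta)$ at points of $\mathcal K$ at distance at least $\delta$ from the zeros. Here $C=C(\mathcal K,\sigma_0)$.*

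*Proof.* The Riesz representation gives $M-\log|F|=h+\sum_{F(z)=0}G(\cdot,z)$, with $h\ge0$ harmonic and $G$ the Green function. At $\beta_1=\sigma_0+1$ this is at most $M$. For $\beta\in\mathcal K$, Harnack's inequality gives $h(\beta)\le Ch(\beta_1)$ and
$$G(\beta,z)\le C\,G(\beta_1,z)\big(1+\log^+|\beta-z|^{-1}\big).$$
Finally, $G(\beta_1,\cdot)$ is bounded below on $\mathcal K$. The three claims follow. ∎

The lemma applies, with $M=\log F(\sigma_0)$, to $\zeta$, to products of copies of $\zeta$, and to $F_N=e^{-\beta L_{N,n}}Z_{N,n}$. Each of these is a sum of terms $e^{-\beta y}$ with $y\geq0$, one of which has $y=0$.

*Proof of Theorem 1.3.* Let $u_N=n^{-1}\log|F_N|$ and fix a compact $\mathcal K\subset\mathbb H$. By Lemma 1.10 and Propositions 1.7(a) and 1.9, $\phi\in L^2(\mathcal K)$ and the norms $\|u_N\|_{L^2(\mathcal K)}$ are tight. For $A>0$,
$$\int_{\mathcal K}|u_N-\phi|\le\int_{\mathcal K}\min(|u_N-\phi|,A)+A^{-1}\|u_N-\phi\|^2_{L^2(\mathcal K)}.$$
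The first term tends to zero in mean by Proposition 1.9. Hence $u_N\to\phi$ in $L^1(\mathcal K)$, in probability. Since $\Xi_N/n=\frac1{2\pi}\Delta u_N$ and, by Fubini's theorem, $\mu=\frac1{2\pi}\Delta\phi$, the convergence holds for smooth $f$. Approximation extends it to continuous $f$.

Proposition 1.7(b) and (c) give absolute continuity and full support. By Lemma 1.10, $\Xi(\Sigma_I(1))$ has a finite second moment. Thus $p_I(\theta)\le\mu(\Sigma_I(\theta))\le Cp_I(\theta)^{1/2}$ for $\theta\le 1$, which proves (1). ∎

*Proof of Theorem 1.4.* Fix a compact $\mathcal K\subset\mathbb H$, and choose $\sigma_0$ to the left of a compact neighbourhood of it. Use the coupling of Proposition 1.8 and put $F=\prod_j\zeta_j$. With probability tending to one, Lemma 1.10 applies to $F$ with $M=n\log N$.

In that neighbourhood, outside the discs of radius $N^{-2}$ about the zeros of $F$, we then have
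$$|F|\ge e^{-Cn\log^2N}>|F_N-F|.$$
Each component of the union of these discs that meets $\mathcal K$ has diameter below $1/N$. By Rouché's theorem, the zeros of $F$ and $F_N$ can be paired at distance at most $1/N$, with no zero in $\mathcal K$ left unpaired. It therefore suffices to treat $n-1$ independent copies of $\Xi$.

(a) Let $\varrho_m\le\varrho$ be the intensity of those zeros of $\zeta$ that have another zero within distance $1/m$. The zeros are simple and isolated, so $\varrho_m\downarrow0$ almost everywhere. Take $\beta_0$ at which this holds and which is a Lebesgue point of $\varrho$ and of every $\varrho_m$. For a bounded Borel set $A$, put $A_n=\beta_0+n^{-1/2}A$. Then
$$n\,\mathbb E\,\Xi(A_n)\to\varrho(\beta_0)|A|,\qquad \limsup_n\, n\,\mathbb E[\Xi(A_n);\,\Xi(A_n)\ge2]\le\inf_m\varrho_m(\beta_0)|A|=0 .$$
The Poisson limit theorem for superpositions of independent sparse point processes gives (a).

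(b) For every $\gamma>0$ and every interval $I'$ as above, Proposition 1.7(c) gives
$$-\log p_{I'}(\gamma/\log\log N)=(\log N)^{\pi/\gamma+o(1)}.$$
So $n\,p_{I'}(\gamma/\log\log N)$ tends to $0$ if $\gamma<\pi$ and to $\infty$ if $\gamma>\pi$. Take $I'$ slightly larger than $I$ in the first case and slightly smaller in the second. ∎

## 2. Proofs

Constants $c,C$ may depend on the weight distribution and on fixed parameters. We write $\sigma=\operatorname{Re}\beta$. For $A,A'\in\mathbb C$ and $\varepsilon\le\frac12$,
$$\operatorname{Leb}\big\{x\in\mathbb R:\ |A+e^{\beta x}A'|<\varepsilon\max(|A|,|e^{\beta x}A'|)\big\}\le4\varepsilon/\sigma, \tag{2}$$
because on this set the ratio of the two moduli lies between $1-\varepsilon$ and $(1-\varepsilon)^{-1}$.

### 2.1. Proof of Proposition 1.7

Up to null sets, a sequence of $l$ steps is a piece exactly when its partial sums satisfy $0<s_l<s_i$ for $0<i<l$. The law of a piece is the product of the step densities, restricted to such sequences and summed over $l$. The steps are symmetric and continuous, so Sparre Andersen's theorem gives
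$$\mathbb P(l>y)\le Cy^{-1/2}. \tag{3}$$

A finite sequence with positive, distinct partial sums splits uniquely into pieces. They end at its *future minima*, the indices $i\ge1$ with $s_i<s_{i'}$ for every later $i'$. Hence, for $A\subset(0,\infty)^m$,
$$\mathbb P\big((R_1,\dots,R_m)\in A,\ \text{a piece ends at }m\big)=\mathbb P\big((X_1,\dots,X_m)\in A\big), \tag{4}$$
where $X$ is the unconditioned walk.

**(a)** Realize $X$ by undoing the reversal of each piece. Let $T_i$ and $H_i$ be its ascending ladder times and heights. For $T_{i-1}\le t<T_i$,
$$R_{T_{i-1}+T_i-t}=H_{i-1}+H_i-X_t .$$
If this is at most $y$, then $H_i\le y$ and $X_t\ge-y$. So $\#\{k\ge1:R_k\le y\}$ is at most the number of visits of $X$ to $[-y,y]$ before it first exceeds $y$.

For $y\geq1$, after each such visit the walk exceeds $y$ within $Cy^2$ steps with probability at least $c$. Thus $V(y)=\#\{k\in\mathbb Z:R_k\le y\}$ satisfies $\mathbb P(V(y)>t)\le Ce^{-ct/y^2}$. Since $\zeta(\sigma)\le\sum_{y\ge1}e^{-\sigma(y-1)}V(y)$, the triangle inequality for the exponential Orlicz norm proves the first claim.

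As $|\zeta(\beta)|\le\zeta(\sigma)$, it remains to bound the lower tail. Write
$$\zeta(\beta)=1+e^{-\beta R_1}A_++e^{-\beta R_{-1}}A_-,$$
where $A_\pm$ are determined by the other steps. Let $J\subset\mathbb R$ have measure at most $\varepsilon$ and depend only on the steps other than $R_1$. Let $l$ be the length of the first piece. Integrating its product density in the first step gives $\mathbb P(R_1\in J,\ l=i)\le C\varepsilon$ for each $i$. With (3), this yields $\mathbb P(R_1\in J)\le C\varepsilon^{1/3}$. The same holds for $R_{-1}$. Applying (2) twice gives $\mathbb P(|\zeta(\beta)|<\varepsilon^2)\le C\varepsilon^{1/3}$, which proves (a).

**(b)** Given all the other $R_k$, the vector $y=(R_1,R_2,R_3)$ has a density, as one sees from the product density of the first four pieces. Under this conditioning, $\zeta(\beta)$ has the form
$$\Phi(y,\beta)=F(\beta)+e^{-\beta y_1}+e^{-\beta y_2}+e^{-\beta y_3}.$$
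Let $U$ be the open set on which $d_y\Phi:\mathbb R^3\to\mathbb C$ is onto. Outside $U$, all the numbers $(y_i-y_j)\operatorname{Im}\beta$ lie in $\pi\mathbb Z$. There are no real zeros, so if $(y_1-y_2)/(y_1-y_3)$ is irrational, every zero has $(y,\beta)\in U$.

The set $\mathcal M=U\cap\Phi^{-1}(0)$ is a smooth three-dimensional manifold, and its projection to $\beta$ is a submersion. The preimage of a null set of $\beta$'s is therefore null in $\mathcal M$, and it projects to a null set of $y$'s. A multiple zero is a critical point of the projection of $\mathcal M$ to $y$. By Sard's theorem, there is none for almost every $y$.

**(c)** Suppose $\zeta(\sigma+i\tau)=0$ with $\sigma\in I$ and $0\le\tau\le\theta\sigma$. Then
$$\sum_k e^{-\sigma R_k}\sin(\tau R_k+\theta)=0 .$$
The term $k=0$ equals $\sin\theta$, and all terms with $\sigma R_k\le\pi/\theta-1$ are nonnegative. So, for any $\varepsilon\in(0,1)$,
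$$\sin\theta\le\sum_{\sigma R_k>\pi/\theta-1}e^{-\sigma R_k}\le e^{-(1-\varepsilon)(\pi/\theta-1)}\,\zeta(\varepsilon\min I).$$
Zeros come in conjugate pairs, so (a) gives $p_I(\theta)\le C\exp(-c\,\theta e^{(1-\varepsilon)\pi/\theta})$. This is the required upper bound.

For the lower bound we make $R$ spend a long time at one height. The step density is continuous and positive at $0$, since it is the autocorrelation of an $L^2$ density. Choose $a>0$ so that it is bounded below on $[-2a,2a]$.

Fix $\beta_0=\sigma_0+i\tau_0\in\mathbb H$. For a large integer $h$, put $H=ah$ and $M=\lceil e^{\sigma_0H}\rceil$. Consider the event that:

- $|R_k-a|k||\le1/h$ for $|k|\le h$, and $|R_k-H|\le1/h$ for $h<k\le h+M$;
- pieces end at $-h$ and at $h+M$;
- the copy $\zeta'$ of $\zeta$ formed from the remaining pieces has $\zeta'(\sigma_0/2)\le2\,\mathbb E\zeta(\sigma_0/2)$.

By (4), its probability is at least $\frac12(c/h)^{M+2h}$. Uniformly on this event and for bounded $z$, as $h\to\infty$,
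$$\zeta(\beta_0+z/H)=\coth(a\beta_0/2)+e^{-i\tau_0H}e^{-z}+o(1).$$
The first term comes from $|k|\le h$ and is nonzero. The second comes from the next $M$ indices. By Rouché's theorem, $\zeta$ has a zero within $O(1/h)$ of $\beta_0$, which proves the first claim.

If $\beta_0=\sigma_0$ is an interior point of $I$, this zero can be taken with imaginary part $(\pi+o(1))/H$. With $h=\lceil(1+\varepsilon)\pi/(\theta\sigma_0a)\rceil$, it lies in $\Sigma_I(\theta)$ for small $\theta$. Hence
$$\log\log(1/p_I(\theta))\le(1+o(1))\log M=(1+\varepsilon+o(1))\pi/\theta.\qquad∎$$

### 2.2. Proof of Proposition 1.8

Give the site $(i,j)$ the time $t=i+j-2$, and write $\omega_{t,j}=W_{ij}$. We drop $W_{11}$, which cancels from $e^{-\beta L}Z$. Extend $\omega$ to an i.i.d. array indexed by $t\ge1$ and $1\le j\le n$, and call $\omega_t\in\mathbb R^n$ a *column*.

A path is specified by the last times $0\le t_1<\dots<t_{n-1}<T$ that it spends in rows $1,\dots,n-1$. Put $t_0=0$, $t_n=T$, $S^j(t)=\sum_{s\le t}\omega_{s,j}$ and $D_j=S^j-S^{j+1}$. Then
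$$E(\mathbf t)=\sum_{j=1}^n\big(S^j(t_j)-S^j(t_{j-1})\big)=S^n(T)+\sum_{j=1}^{n-1}D_j(t_j). \tag{5}$$
We also use (5) for *weak paths*, in which the inequalities between the integers $t_j$ need not be strict. The optimal path $\mathbf t^*$ is almost surely unique.

Replacing $S^j$ by independent standard Brownian motions $B^j$, and allowing real times, gives Brownian last passage percolation. Let $f_j(s)$ be its optimal value from time $0$ in row $1$ to time $s$ in row $j$. Let $g_j(s)$ be the optimal value from there to time $T$ in row $n$. We use two known results.

**(K)** [KMT] Since all moments are finite, for any $\delta,A>0$ each row can be coupled with a Brownian motion so that
$$\mathbb P\Big(\sup_{s\le T}|S^j(\lfloor s\rfloor)-B^j(s)|>T^\delta\Big)\le CT^{-A}.$$

**(G)** [Ba] The vector $(f_j(s)/\sqrt s)_{j\le n}$ has the law of $(\lambda_j)_{j\le n}$, where $\lambda_j$ is the top eigenvalue of the upper left $j\times j$ corner of a GUE matrix $H$ with $\mathbb E|H_{ik}|^2=1$. We also use the standard bound $\mathbb P(\lambda_n>2\sqrt n+y)\le e^{-y^2/2}$, and the fact that $\lambda_n-2\sqrt n\to0$ in probability [TW].

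**Lemma 2.1.** *Let $\ell=\lceil K^{32}\rceil$. With probability at least $1-CK^{-1/2}$:*

*(i) $t_j^*-t_{j-1}^*\ge10\ell$ for $1\le j\le n$;*

*(ii) every weak path with $\|\mathbf t-\mathbf t^*\|_\infty>\ell$ has $E(\mathbf t)\le E(\mathbf t^*)-K^6$.*

*Proof.* Let $\mathbf s^*$ be an optimal Brownian path. We show that, with the stated probability:

- (i′) all its horizontal segments have length at least $12\ell$;
- (ii′) every path farther than $\ell/2$ from it loses at least $2K^6$ in Brownian energy.

This suffices. By (K), we may assume that Brownian and discrete energies differ by at most $2K^2$ when times are rounded down. By (i′), rounding $\mathbf s^*$ gives a path. Then (ii′) forces $\|\mathbf t^*-\mathbf s^*\|_\infty\le\ell/2$, and (i) and (ii) follow.

For (ii′), fix $j<n$ and an interval $J=[i\ell/4,(i+1)\ell/4]\subset[0,T]$. Let $L^+$ be the best energy subject to $s_j\ge\max J$, and $L^-$ the best subject to $s_j\le\min J$. Let $\xi$ be the average of the increments of $B^1,\dots,B^j$ over $J$. It is Gaussian with variance $|J|/j$.

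Subtracting the drift $\xi/|J|$ from these rows on $J$ leaves an environment independent of $\xi$. This lowers $L^+$ by $\xi$ and does not change $L^-$. Hence
$$\mathbb P(|L^+-L^-|\le2K^6)\le CK^6\sqrt{n/\ell}\le CK^{-19/2}.$$
If (ii′) fails, this event occurs for one of at most $4K^9$ pairs $(j,J)$.

For (i′), we may assume that every $B^j$ oscillates by at most $\sqrt\ell\log T$ on subintervals of $[0,T]$ of length $24\ell$. Put $\eta=n\sqrt\ell\log T$. Suppose the optimal path passes through row $i$ at time $s$ and row $i'\geq i$ at time $s'\in[s,s+24\ell]$. Its energy is at most $f_i(s)+\eta+g_{i'}(s')$. Comparison with paths that stay in row $i'$, or in row $i$, during $[s,s']$ gives
$$f_{i'}(s)-f_i(s)\le2\eta,\qquad g_i(s')-g_{i'}(s')\le2\eta. \tag{6}$$

In (G), let $\gamma_j$ be the inner product of the first $j$ entries of column $j+1$ with a top unit eigenvector of the $j\times j$ corner. The $|\gamma_j|^2$ are i.i.d. standard exponentials. Compress $H$ to the span of this eigenvector and the next basis vector. The top eigenvalue $\lambda'\le\lambda_{j+1}$ of the compression satisfies $(\lambda'-\lambda_j)(\lambda'-H_{j+1,j+1})=|\gamma_j|^2$. Thus $\lambda_{j+1}-\lambda_j\ge|\gamma_j|^2/(2\|H\|)$.

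Since $\|H\|\le3\sqrt n\log T$ outside probability $T^{-10}$, for $d=1,2$ we obtain
$$\mathbb P\big(f_{j+d}(s)-f_j(s)\le2\eta\big)\le(\rho/s)^{d/2}+T^{-10},\qquad\rho=CK^{35}\log^4T. \tag{7}$$
The symmetric bound holds for $g$, with $T-s$ in place of $s$.

Suppose $s_j^*-s_{j-1}^*<12\ell$ with $1<j<n$. Both times lie in some $[s,s']$ with $s\in12\ell\mathbb Z$ and $s'=\min(s+24\ell,T)$. By (6) and monotonicity in the row index,
$$f_{j+1}(s)-f_{j-1}(s)\le2\eta,\qquad g_{j-1}(s')-g_{j+1}(s')\le2\eta .$$
These two events are independent. By (7), their union over $j$ and $s$ has probability at most
$$Cn\sum_s\min\Big(1,\frac\rho s\Big)\min\Big(1,\frac\rho{T-s'}\Big)\le Cn\,\frac\rho T\,\frac\rho\ell\,\log T\le CK^{-1}\log^9T .$$
For $j=1$ and $j=n$, (6) and (7) with $d=1$ give the bound $C\sqrt{\rho/T}$. ∎

**Inserting pieces.** Let $w=\lceil K^{6/5}\rceil$. For a column $v$, put $d_j(v)=v_j-v_{j+1}$.

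- A *right word for $j$* is a finite sequence of columns whose values of $-d_j$ form a concatenation of $w$ pieces.
- A *left word for $j$* is one whose values of $d_j$, read from right to left, form a concatenation of $w$ pieces.

Give each word the product density of its columns. This defines a probability law: it is obtained by drawing i.i.d. columns up to the $w$-th ladder time and reordering them as in Definition 1.2.

For each $j<n$, draw a left word and a right word, all independent of each other and of $\omega$. They give the first $w$ pieces on each side of a copy $R^{(j)}$ of $R$. Complete these copies with independent pieces, and let $\zeta_j$ be their series.

Form $\tilde\omega$ by inserting the left word for $j$, followed by the right word, between columns $t_j^*$ and $t_j^*+1$. Let $\tilde t_j$ be the new index of the last column of that left word. Tildes denote quantities computed in $\tilde\omega$, still with final time $T$.

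Let $\mathcal G$ be the event that:

- the conclusions of Lemma 2.1 hold for $\omega$;
- the total length $\Lambda$ of the words is at most $K^5$;
- all their entries are at most $K^{1/2}$ in absolute value;
- the $w$ pieces of each word have total height at least $cw$.

By (3), $\mathbb P(\Lambda>K^5)\le2nw\,\mathbb E\min(l,K^5)/K^5\le CK^{-3/10}$. When $\Lambda\le K^5$, the entries are among $2K^7$ i.i.d. weights, and the moment assumption bounds them. The heights are sums of $w$ positive i.i.d. variables, so for small $c$ each is below $cw$ with probability exponentially small in $w$. Hence $\mathbb P(\mathcal G^c)\le CK^{-3/10}$.

**The new optimal path.** Work on $\mathcal G$. Take a path in $\tilde\omega$ and extend it along row $n$ to time $T+\Lambda$. This adds the same amount to the energy of every path. Now delete the inserted columns. The result is a weak path in $\omega$, and the deletion changes the energy by at most $K^{11/2}$. The path $\tilde{\mathbf t}$ becomes $\mathbf t^*$. By Lemma 2.1(ii),
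$$\|\mathbf t-\tilde{\mathbf t}\|_\infty>2\ell\quad\Longrightarrow\quad\tilde E(\mathbf t)\le\tilde E(\tilde{\mathbf t})-K^6/2. \tag{8}$$

The windows $[\tilde t_j-2\ell,\tilde t_j+2\ell]$ are disjoint and lie in $[0,T-1]$. For $|k|\le2\ell$, put
$$\tilde R_j(k)=\tilde D_j(\tilde t_j)-\tilde D_j(\tilde t_j+k).$$
Inside the two words, $\tilde R_j(k)=R^{(j)}_k$. Beyond the outer end of either word, $\tilde R_j$ exceeds its value at that end, because $t_j^*$ strictly maximizes $D_j$ within distance $2\ell$. By (5) and (8), $\tilde{\mathbf t}$ is the unique optimal path for $\tilde\omega$.

**The law of the new environment.** The map from $\omega$ and the words to $\tilde\omega$ is injective on $\mathcal G$. Indeed, $\tilde\omega$ determines its optimal path $\tilde{\mathbf t}$. The right word for $j$ then ends at the $w$-th future minimum of $(\tilde R_j(k))_{1\le k\le2\ell}$, and the left word is found in the same way. Deleting the words recovers $\omega$.

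Split $\mathcal G$ according to $\mathbf t^*$ and the lengths of the words. On each part, the underlying law is a restriction of the product law of i.i.d. columns, and the map only relabels columns. The images of different parts are disjoint. Therefore
$$\mathbb P(\mathcal G,\ \tilde\omega\in A)\le\mathbb P(\omega\in A)\qquad\text{for every measurable }A.$$
We can thus redefine $\tilde\omega$ off $\mathcal G$ so that it has exactly the law of $\omega$. This is our coupling.

**Conclusion.** On $\mathcal G$, for $\operatorname{Re}\beta\ge\sigma_0$, (5) and (8) give
$$\Big|e^{-\beta\tilde L}\tilde Z(\beta)-\prod_{j<n}\sum_{|k|\le2\ell}e^{-\beta\tilde R_j(k)}\Big|\le T^ne^{-\sigma_0K^6/2}.$$
Let $\zeta_j'$ be the copy of $\zeta$ formed from the pieces of $R^{(j)}$ beyond the words. By Proposition 1.7(a), outside probability $Cne^{-cT}$ we have $\zeta_j'(\sigma_0)\le T$ for all $j$. Then the $j$-th factor above and $\zeta_j(\beta)$ are both bounded by $2T$, and they differ by at most $2Te^{-c\sigma_0w}$. For large $T$ the total error is at most
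$$T^ne^{-\sigma_0K^6/2}+n(2T)^ne^{-c\sigma_0w}\le\exp(-K^{11/10}).\qquad∎$$

### 2.3. Proof of Proposition 1.9

Keep the coordinates $(t,j)$ and fix $\beta$. The bounds on the environment below hold with probability tending to one. For sites $u,v$, let $Z(u,v)$ and $L(u,v)$ be the partition function and last passage time from $u$ to $v$, omitting the weight at $u$.

Put
$$M=\lceil n/\log^4N\rceil,\qquad k=n/M,\qquad m=T/M .$$
Thus $k\sim\log^4N$ and $m\ge N^{1-\alpha}$. Cut time into $M$ blocks at $\tau_b=\lfloor bm\rfloor$. Write $Z_b(j,j')$ and $L_b(j,j')$ for the quantities from $(\tau_{b-1},j)$ to $(\tau_b,j')$, and set
$$e_b(j,j')=\log|Z_b(j,j')|-\sigma L_b(j,j')-(j'-j)\phi(\beta).$$

A *skeleton* $\mathbf j=(j_0,\dots,j_M)$ lists the rows occupied by some path at the times $\tau_b$. Put $r_b=j_b-j_{b-1}$. Let $L(\mathbf j)$ and $e(\mathbf j)$ be the sums of $L_b$ and $e_b$ along the skeleton. Then $L=\max_{\mathbf j}L(\mathbf j)$.

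**Step 1: cancellation between skeletons.** Let $v\neq u$ lie on a path from $u$ to $u'$. Then $Z(u,u')=A+e^{\beta\omega_v}A'$, where $A,A'$ are independent of $\omega_v$ and the second term equals $Z(u,v)Z(v,u')$. By (2), the bounded density, and a union bound over at most $N^6$ triples,
$$|Z(u,u')|\ge N^{-7}|Z(u,v)|\,|Z(v,u')| \tag{9}$$
for all such triples in the rectangle.

There are at most $n^M$ skeletons. The triangle inequality and (9) therefore give
$$\log|Z|-(n-1)\phi(\beta)=\max_{\mathbf j}\big(\sigma L(\mathbf j)+e(\mathbf j)\big)+O(M\log N), \tag{10}$$
and $M\log N=o(n)$.

A block crossing with $r$ upward steps has at most $T^r$ paths, and its optimal path has at most $2r$ corners. Applying (9) at those corners shows that, along every skeleton,
$$|e_b(j_{b-1},j_b)|\le Cr_b\log N. \tag{11}$$
Hence the maximizer in (10) satisfies $L(\mathbf j)\ge L-Cn\log N$. Call such skeletons *competitive*. The skeleton of the optimal path is competitive too. It now suffices to show that $e(\mathbf j)=o(n)$ uniformly over competitive skeletons.

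**Step 2: steep blocks.** Let $\delta=(1-\alpha)/4$. By (K), (G) and a union bound, simultaneously for all block crossings,
$$L_b(j,j+r)\le2\sqrt{mr}+C\sqrt{m\log N}+C(r+1)N^\delta. \tag{12}$$

For a lower bound on $L$, associate with real times $0\le s_1\le\dots\le s_{n-1}\le N-1$ the path $t_j=\lfloor s_j\rfloor+j-1$. By (K), its energy is within $CnN^\delta$ of the energy of $\mathbf s$ for the independent Brownian motions $B^j(\cdot+j-1)$. So (G) gives
$$L\ge2\sqrt{Tn}-\sqrt N-CnN^\delta. \tag{13}$$

Put $q=\sqrt{T/n}=\sqrt{m/k}\ge N^{2\delta}$. We always have $2\sqrt{mr}\le q(k+r)$, while $2\sqrt{mr}\le qr/2$ if $r>16k$. Thus
$$\sum_b2\sqrt{mr_b}\le2\sqrt{Tn}-\frac q2\sum_{b:\,r_b>16k}r_b .$$
Sum (12) along a competitive skeleton and compare with (13). Since $M\sqrt m=qn/\sqrt k$, we obtain
$$\sum_{b:\,r_b>16k}r_b\le C\Big(n\sqrt{\frac{\log N}{k}}+nN^{-\delta}+\sqrt n\Big)\le\frac{Cn}{(\log N)^{3/2}} .$$
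By (11), these blocks contribute $o(n)$ to $e(\mathbf j)$.

**Step 3: the remaining blocks.** Call $(b,j)$ *bad* if $|e_b(j,j+r)|>k^{3/4}$ for some $r\le16k$ with $j+r\le n$. For large $N$,
$$\mathbb P((b,j)\text{ is bad})\le p:=(\log N)^{-11}. \tag{14}$$

To see this, note that $e_b(j,j)=0$ and that Proposition 1.8 applies to every crossing with $1\le r\le16k$. It fails with probability at most $N^{-c}$, and its error is at most $e^{-N^c}$. By Proposition 1.7(a) and moment bounds for i.i.d. sums,
$$\mathbb P\Big(\Big|\sum_{i\le r}\log|\zeta_i(\beta)|-r\phi(\beta)\Big|>\tfrac12k^{3/4}\Big)\le C_Ak^{-A}\qquad\text{for every }A.$$
Outside this event $|\prod_{i\le r}\zeta_i(\beta)|\ge e^{-Ck}$, which is far larger than the coupling error. A union bound over $r$ proves (14).

Blocks with $r_b\le16k$ and $(b,j_{b-1})$ not bad contribute at most $Mk^{3/4}=o(n)$. To count the bad ones we use a coarse-graining familiar from greedy lattice animals [Ma].

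Divide the blocks into consecutive groups of $G=\lceil\log^4N\rceil$, the last possibly shorter. Fix the rows of the skeleton at the ends of the groups. There are at most $n^{M/G+1}$ choices. Call block $b$ *spoiled* if $(b,j)$ is bad for some $j$ between the two fixed rows of its group, inclusive.

These events are independent for different $b$, and their probabilities sum to at most $p(Gn+M)\le2pGn$. By the exponential Markov inequality, the probability that some choice gives more than $n/\log^6N$ spoiled blocks is at most
$$\exp\Big(\Big(\frac MG+1\Big)\log n+4pGn-\frac n{\log^6N}\Big).$$
The first two terms are $O(n/\log^7N)$, so this tends to zero.

Every skeleton therefore meets at most $n/\log^6N$ bad pairs. By (11), those with $r_b\le16k$ contribute at most $Cnk/\log^5N=o(n)$. Thus $e(\mathbf j)=o(n)$ for all competitive skeletons, and (10) proves the proposition. ∎
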